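# ONE SHIFT, ONE MEASUREMENT: A SHORT PROOF OF THE MAIN THEOREM OF MEASUREMENT AS TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement as training (MaT) obtains network parameters by measuring a quantum state that encodes a discrete Gaussian prior. Its main theorem says that, for linear least squares, an aligned prior gives mass at least $1/4$ to the parameters of loss at most $\varepsilon$, so that $O(1)$ oracle calls return a certified parameter. The existing proof establishes concentration for a continuous Gaussian, transfers it to the grid cell by cell, and then applies amplitude amplification. We give a self-contained proof that needs none of these steps. Shifting a sum by one grid step bounds the second moment of the prior, and Markov's inequality does the rest. Under weaker hypotheses, the argument gives mass at least $5/7$, so a single oracle call suffices. The same lemma gives mass at least $6/7$ for the deep linear and ReLU priors of MaT.

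## 1 INTRODUCTION

Quantum search finds a marked item of probability $p$ with $O(1/\sqrt p)$ queries (Grover, 1996; Brassard et al., 2002). Anonymous (2026), cited below as [MaT], proposes to train neural networks in this way, by marking the parameters whose full-batch loss is at most $\varepsilon$. The cost of training then depends on the prior mass of the marked set. The main result, [MaT, Theorems 2 and 3], shows that this mass is a constant for a single linear layer with an aligned discrete Gaussian prior, and deduces a constant query bound.

For a continuous Gaussian, the mass bound is a short calculation. However, the actual prior lives on a grid, is truncated to a box, and need not be centered at a grid point. The existing proof handles this in three stages. *First*, it establishes two chi-square estimates for the continuous Gaussian. *Second*, it returns to the grid by eroding the good set, comparing densities on Voronoi cells, and bounding the normalizing constant as a Riemann sum. *Third*, it amplifies the surviving mass of $1/4$ to a success probability of $2/3$.

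In this paper, we work on the lattice throughout. A lattice is unchanged by a shift of one step, so two exponential moments of each coordinate can be computed **exactly**, with the normalizing constant cancelling. They yield one second-moment bound, which controls both the truncation and the loss.

Our contributions are the following.

• **Method:** We bound the second moment of a truncated discrete Gaussian without integrals, Fourier analysis, or an estimate of its normalizing constant (Lemma 1).

• **Theorems:** We prove [MaT, Theorems 2 and 3] in full. The mass improves from $1/4$ to $5/7$, the query count becomes one, and the restriction $N\ge16$ disappears (Theorems 1 and 2). The complete argument is in Sections 3.1 and 3.2.1.

• **Extensions:** We derive the deep linear and ReLU mass bounds from the same lemma (Theorems 3 and 4).

## 2 PRELIMINARIES

Section 2.1 describes the priors, and Section 2.2 describes the sampler. The model is that of [MaT]. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

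### 2.1 Parameter Grid and Gaussian Priors

**Definition 1 (Grid and Prior Mass).** For $0<\delta\le R$, the box is $[-R,R]^d$ and the grid is its intersection with $\delta\mathbb Z^d$. Given a loss $\mathcal L$ and $\varepsilon>0$, a grid point is *good* if $\mathcal L(\theta)\le\varepsilon$. For a probability law $\pi$ on the grid, $p_\varepsilon^{\rm prior}$ denotes the mass of the good points.

**Definition 2 (Admissible Discrete Gaussian).** The discrete Gaussian with center $c\in\mathbb R^k$ and width $\sigma$ on a subset of $\delta\mathbb Z^k$ gives each point $\theta$ probability proportional to $e^{-\|\theta-c\|^2/(2\sigma^2)}$. We call the discrete Gaussian on $\delta\mathbb Z^k\cap[-R,R]^k$ *admissible* if

$$\delta\le\frac{\sigma}{\sqrt{6k}}\qquad\text{and the box contains the closed ball of radius }3\sigma\sqrt k\text{ about }c.$$

### 2.2 The Oracle and the Sampler

**Definition 3 (A Run of MaT).** Let $|\Psi\rangle=\sum_\theta c_\theta|\theta\rangle$ with $|c_\theta|^2=\pi(\theta)$, and let the loss oracle be

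$$U_{\mathcal L}|\theta\rangle|0\rangle=|\theta\rangle\,\big|\mathbf 1[\mathcal L(\theta)\le\varepsilon]\big\rangle.$$

An amplification round flips the sign of the good points, using $U_{\mathcal L}$ and its inverse, and then applies $2|\Psi\rangle\langle\Psi|-I$. A *run with $j$ rounds* prepares $|\Psi\rangle$, applies $j$ rounds, applies $U_{\mathcal L}$, and measures both registers. It succeeds, and reports $\theta$, if the flag is $1$. It makes $2j+1$ oracle calls.

MaT performs such runs and stops at the first success. As in the standard search schedule (Brassard et al., 2002, algorithm QSearch), the first run has $j=0$.

## 3 ONE SHIFT, ONE MEASUREMENT: THEORETICAL ANALYSIS

We first prove a lemma that involves no architecture. We then apply it to a single linear layer, to deep linear models, and to ReLU networks.

### 3.1 The Shift Identity and a Universal Moment Bound

**Lemma 1 (Second Moment).** *Let $\theta\in\mathbb R^k$ follow an admissible discrete Gaussian with center $c$ and width $\sigma$. Then every matrix $A$ with $k$ columns satisfies*

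$$\mathbb E\|A(\theta-c)\|^2\le\tfrac97\,\sigma^2\|A\|_F^2 .$$

*Proof.* Rescale so that $\sigma=1$, which gives $k\delta^2\le1/6$. Let $z$ be the discrete Gaussian with the same center and width on all of $\delta\mathbb Z^k$, and put $g=z-c$. The coordinates of $g$ are independent. The support $\delta\mathbb Z-c_i$ of $g_i$ is unchanged by a shift of $\pm\delta$. Summing over this support and completing the square,

$$\mathbb E\,e^{\pm\delta g_i}=e^{\delta^2/2}\,\frac{\sum_x e^{-(x\mp\delta)^2/2}}{\sum_x e^{-x^2/2}}=e^{\delta^2/2}.\tag{1}$$

Jensen's inequality gives $|\mathbb Eg_i|\le\delta/2$. Averaging the two signs in (1) gives

$$1+\tfrac{\delta^2}{2}\,\mathbb Eg_i^2\le\mathbb E\cosh(\delta g_i)=e^{\delta^2/2}\le1+\tfrac{\delta^2}{2}+\tfrac{\delta^4}{4},$$

where we used $e^s\le1+s+s^2$ on $[0,1]$. Thus $\mathbb Eg_i^2\le1+\delta^2/2$. By independence and Cauchy–Schwarz, each row $a$ of $A$ satisfies

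$$\mathbb E\langle a,g\rangle^2=\sum_i a_i^2\operatorname{Var}(g_i)+\langle a,\mathbb Eg\rangle^2\le\Big(1+\frac{\delta^2}{2}+\frac{k\delta^2}{4}\Big)\|a\|^2\le\tfrac98\|a\|^2 .$$

Summing over rows yields $\mathbb E\|Ag\|^2\le\frac98\|A\|_F^2$.

For the identity matrix, this bound and Markov's inequality give $\Pr(\|g\|^2>9k)\le1/8$. Hence $z$ lies in the box with probability at least $7/8$. The law of $\theta$ is that of $z$ conditioned on this event, and the conditioning multiplies the expectation of a nonnegative variable by at most $8/7$. □

### 3.2 From a Single Linear Layer to Deeper Models

#### 3.2.1 A Single Linear Layer

**The Model.** Let $X\in\mathbb R^{N\times d}$ have full row rank $N\ge1$ and largest singular value $\sigma_{\max}$. Let $y=X\theta^\star$, $\mathcal L(\theta)=\|X\theta-y\|^2$, and $r=\sqrt\varepsilon/\sigma_{\max}$. A center $\theta_0$ in the box is *aligned* if it is within distance $r/2$ of $\theta^\star+\ker X$.

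The *isotropic prior* is the discrete Gaussian on the grid with center $\theta_0$ and width $\sigma$. The grid may have any orientation relative to $\ker X$.

For the *split prior*, the box and grid are taken in an orthonormal frame adapted to $(\ker X)^\perp\oplus\ker X$. The blocks $\theta_\perp\in\mathbb R^N$ and $\theta_\parallel\in\mathbb R^{d-N}$ are independent discrete Gaussians on their grids, centered at the blocks of $\theta_0$, with widths $\sigma_\perp$ and $\sigma_\parallel$.

**Theorem 1 (Constant Prior Mass).** *For an aligned center, each of the following priors has $p_\varepsilon^{\rm prior}\ge5/7$.*

• ***Isotropic Prior.*** *The prior is admissible and $\sigma\le r/\sqrt{18N}$.*

• ***Split Prior.*** *The block $\theta_\perp$ is admissible and $\sigma_\perp\le r/\sqrt{18N}$.*

*For the split prior, conditioning on the good set does not change the law of $\theta_\parallel$. If $\sigma_\parallel\ge R/4$, each kernel coordinate explores the scale $R$: it falls in any given interval $J\subset[-R,R]$ of length $|J|\ge2\delta$ with probability at least $c_0|J|/R$, where $c_0>0$ is an absolute constant.*

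**Theorem 2 (MaT for a Single Linear Layer).** *For either prior of Theorem 1, we have the following.*

• ***Query Bound.*** *With one state preparation and one call to $U_{\mathcal L}$, MaT succeeds with probability at least $5/7>2/3$.*

• ***Certificate and Output Law.*** *On success, the output has loss at most $\varepsilon$ and follows the prior conditioned on the good set.*

• ***Matched Classical Baseline.*** *Rejection sampling from any prior of positive good mass has this same conditional law and uses $1/p_\varepsilon^{\rm prior}$ predicate evaluations in expectation. Here that number lies in $[1,7/5]$.*

*Proof of Theorem 1.* Alignment gives $\|X\theta_0-y\|\le\sigma_{\max}r/2=\sqrt\varepsilon/2$. So $\theta$ is good unless $\|X(\theta-\theta_0)\|^2>\varepsilon/4$.

For the isotropic prior, apply Lemma 1 with $A=X$. For the split prior, write $X=[\,A\ \ 0\,]$ in the adapted frame and apply Lemma 1 to $\theta_\perp$. In both cases $\|A\|_F^2\le N\sigma_{\max}^2$, so Markov's inequality gives

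$$1-p_\varepsilon^{\rm prior}\le\frac4\varepsilon\,\mathbb E\|X(\theta-\theta_0)\|^2\le\frac4\varepsilon\cdot\frac97\cdot\frac{r^2}{18N}\cdot N\sigma_{\max}^2=\frac27 .$$

For the split prior, the loss depends only on $\theta_\perp$, so conditioning does not affect the independent block $\theta_\parallel$. A kernel coordinate is within $2R\le8\sigma_\parallel$ of its center, so its Gaussian weights lie in $[e^{-32},1]$. Of its at most $3R/\delta$ values, at least $|J|/(2\delta)$ lie in $J$. We may therefore take $c_0=e^{-32}/6$. □

*Proof of Theorem 2.* Write $p=p_\varepsilon^{\rm prior}$. The run with $j=0$ measures $\sum_\theta c_\theta|\theta\rangle|\mathbf 1[\mathcal L(\theta)\le\varepsilon]\rangle$. It observes $\theta$ with probability $\pi(\theta)$ and reports it exactly when it is good. Hence it succeeds with probability $p\ge5/7$, and given success it returns each good $\theta$ with probability $\pi(\theta)/p$. One draw of rejection sampling has the same outcome distribution, and the number of draws until acceptance is geometric with mean $1/p$. □

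**Remark 1 (The Original Statement Is Covered).** The hypotheses of [MaT, Theorems 2 and 3], including its Assumption 16, use the same alignment and the same width bound $r/\sqrt{18N}$. For the isotropic prior they require $\delta\le\sigma/(8d)$ and a ball of radius $4\sigma\sqrt d$ in the box. For the split prior they require $\delta\le\sigma_\perp/(8d)$ and a ball of radius $4\sigma_\perp\sqrt N$ in the normal box. Each pair implies admissibility, since $8d\ge\sqrt{6d}\ge\sqrt{6N}$. Their further conditions $N\ge16$, $\theta^\star\in[-R/2,R/2]^d$, $\sigma_\parallel\le R$, $\delta\le\sigma_\parallel/(8d)$, and $\delta\le r/(4\sqrt d)$ are not used.

The $O(1/\sqrt p)$ query bound for priors of arbitrary mass [MaT, Theorem 1] is standard amplitude amplification. Theorem 2 does not need it, and Appendix B gives its usual proof for completeness.

#### 3.2.2 Deep Linear Models and Linear Attention

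**The Model.** Let $\theta=(W_L,\dots,W_1)\in\mathbb R^D$ and $\mathcal L(\theta)=\sum_i\|W_L\cdots W_1x_i-y_i\|^2$, and suppose $\mathcal L(\theta^\star)=0$. The gauge chart $\varphi(H)$ replaces each $W_\ell^\star$ by $G_\ell^{-1}W_\ell^\star G_{\ell-1}$, where $G_\ell=I+H_\ell$ is invertible for $0<\ell<L$, and $G_0$ and $G_L$ are identities. The product telescopes, so $\mathcal L(\varphi(H))=0$. Fixed-mixing linear attention is the case $L=2$ on the mixed inputs.

Let $\mathrm{Lip}$ be a Lipschitz constant of $\mathcal L^{1/2}$ on the box, and in this subsection let $0<r\le\sqrt\varepsilon/\mathrm{Lip}$. The *tubular prior* draws $H$ from a finitely supported law and, independently, $\nu$ from the discrete Gaussian on $\delta\mathbb Z^n\cap[-r,r]^n$ with center $0$ and width $\sigma_{\rm n}$. It outputs a grid point nearest to $\varphi(H)+E\nu$, where $E:\mathbb R^n\to\mathbb R^D$ is a fixed linear isometry.

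**Theorem 3 (Tubular Prior).** *Suppose that $\sigma_{\rm n}\le r/\sqrt{12n}$, that $\delta\le\min\{\sigma_{\rm n}/\sqrt{6n},\,r/(4\sqrt D)\}$, and that the box contains the ball of radius $r$ about each possible $\varphi(H)$.*

• ***Prior Mass.*** *We have $p_\varepsilon^{\rm prior}\ge6/7$.*

• ***Exploration.*** *Every set $T$ of chart coordinates satisfies $\Pr(H\in T\mid\text{good})\ge\frac67\Pr(H\in T)$.*

These hypotheses follow from [MaT, Assumption 18], under which [MaT, Theorem 20 and Corollaries 5–7] obtain mass $1/4$. The proof applies Lemma 1 to $\nu$ (Appendix A.1).

#### 3.2.3 ReLU Networks

**The Model.** Let $U\in\mathbb R^{m\times d_{\rm in}}$ and $V\in\mathbb R^{d_{\rm out}\times m}$. Let $\Phi(U)$ have the $N$ rows $\mathrm{ReLU}(Ux_i)^\top$, and let $\mathcal L=\|\Phi(U)V^\top-Y\|_F^2$. Fix an interpolator $(U^\star,V_0)$ such that $\Phi^\star=\Phi(U^\star)$ has full row rank and every pre-activation has magnitude at least $\gamma>0$.

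Write $V=V_\perp+V_\parallel$, where $V_\parallel$ is the orthogonal projection of $V$ onto the kernel of $V\mapsto\Phi^\star V^\top$. Take the box and grid in an orthonormal frame adapted to the blocks $U$, $V_\perp$, and $V_\parallel$. The *cell prior* makes these blocks independent discrete Gaussians, centered at $(U^\star,V_0)$. With $X_{\max}=\max_i\|x_i\|$, let

$$r_V=\frac{\sqrt\varepsilon}{2\sigma_{\max}(\Phi^\star)},\qquad 0<a_U\le\min\Big\{\frac{\gamma}{2X_{\max}},\ \frac{\sqrt\varepsilon}{4RX_{\max}\sqrt{Nmd_{\rm out}}}\Big\}.$$

**Theorem 4 (ReLU Cell Prior).** *Suppose that the blocks $U$ and $V_\perp$ are admissible, with widths at most $a_U/\sqrt{18md_{\rm in}}$ and $r_V/\sqrt{18Nd_{\rm out}}$ respectively. Then, with probability at least $6/7$, a sample is good and has the activation pattern of $U^\star$.*

These hypotheses follow from those of [MaT, Theorem 21], which obtains $1/8$, or $1/4$ under an extra width condition. The proof applies Lemma 1 to each of the two blocks (Appendix A.2). The proof of Theorem 2 uses only the mass, so one oracle call also suffices in Theorems 3 and 4.

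## 4 RELATED WORK

The only earlier proof of the main theorem that we know is in [MaT]. We retain its priors, its use of independence between blocks, and the deterministic loss estimates behind Theorems 3 and 4. The remaining steps compare as follows.

| Task | Proof in [MaT] | Proof here |
|---|---|---|
| Discretization | Eroded sets, Voronoi cells, density comparison, Riemann sums (Lemma 23) | Identity (1) |
| Truncation | Exponential chi-square tail (Lemma 22), an inequality of Laurent & Massart (2000) | Second moment and Markov |
| Small loss | Tube geometry, chi-square variance, rounding margins (Lemma 1, Theorem 18) | The same second moment and Markov |
| Success probability $2/3$ | Amplitude amplification (Theorem 26) | One measurement |

Moments of discrete Gaussians have long been studied by the Fourier method of Banaszczyk (1993). Micciancio & Regev (2007, Section 4) bound the first two moments for an arbitrary center. Their estimates have sharper error terms and could replace the first part of Lemma 1, but that route rests on Poisson summation and a bound on the smoothing parameter. Dai et al. (2026) estimate moments on shifted integer lattices using integral comparisons and Poisson summation.

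The closest arguments to ours complete the square in an exponential moment. Micciancio & Peikert (2012, Lemma 2.8) do so for every exponent, and use smoothing to compare the resulting sums over different cosets. Canonne et al. (2020, Proposition 5 and Lemma 6) treat integer centers, compare the sums by Poisson summation, and note that equality holds for integer shifts. Identity (1) itself is the classical quasi-periodicity of the theta function, whose probabilistic meaning is discussed by Agostini & Améndola (2019, Section 3). Extracting low moments from exponential ones is also a standard device. We claim none of these facts as new. Our observation is that the two exponents $\pm\delta$, for which no comparison of sums is needed, already suffice for the whole theorem.

## 5 DISCUSSION: WHAT DOES THE SHORT PROOF COVER?

We have reproved the three statements that make up the single-layer analysis [MaT, Theorems 1–3], together with the constant-mass bounds for deep linear and ReLU models. The volume and chart-conditioning estimates, the softmax and composition results, and the negative results of [MaT] are separate statements. We neither use nor reprove them.

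The proof also shows how much work the alignment hypothesis does. An aligned center already has loss at most $\varepsilon/4$, and the theorem says that a narrow perturbation usually keeps the loss below $\varepsilon$. One classical draw succeeds exactly as often as the single quantum measurement. This agrees with [MaT, Remark 10], and the quadratic quantum gain matters only for priors of small good mass.

## 6 CONCLUSION

The main theorem of MaT follows from a one-step shift of a lattice sum and two applications of Markov's inequality. Because the argument never passes through a continuous Gaussian, it retains enough mass to make amplification unnecessary.

## AI USE STATEMENT

The proofs and text of this paper were produced by an AI model. They have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Lemma 1 and Theorems 1 and 2 are proved in Section 3. Appendix A proves Theorems 3 and 4, and Appendix B proves the general query bound. No proof invokes a result of [MaT] or of any other cited paper.

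## A FULL PRIOR-MASS PROOFS FOR THE DEEPER MODELS

Both proofs use Lemma 1 with $A=I$, followed by Markov's inequality and a deterministic bound on the loss.

### A.1 Tubular Priors

*Proof of Theorem 3.* Since $3\sigma_{\rm n}\sqrt n\le3r/\sqrt{12}<r$, the law of $\nu$ is admissible for the box $[-r,r]^n$. Therefore

$$\Pr\big(\|\nu\|>7r/8\big)\le\frac97\cdot\frac1{12}\cdot\frac{64}{49}=\frac{48}{343}<\frac17 .$$

Suppose $\|\nu\|\le7r/8$. Rounding $\varphi(H)+E\nu$ to $\delta\mathbb Z^D$ moves it by at most $\delta\sqrt D/2\le r/8$. Every nearest lattice point is thus within $r$ of $\varphi(H)$ and lies in the box. The output $\theta$ is one of these points, so $\mathcal L(\theta)^{1/2}\le\mathrm{Lip}\cdot r\le\sqrt\varepsilon$.

This holds for every $H$, and $\nu$ is independent of $H$. Hence $\Pr(H\in T,\ \text{good})\ge\frac67\Pr(H\in T)$, which gives both claims. □

### A.2 ReLU Cell Priors

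*Proof of Theorem 4.* The blocks $U$ and $V_\perp$ have dimensions $md_{\rm in}$ and $Nd_{\rm out}$. Each of the events $\|U-U^\star\|_F>a_U$ and $\|V_\perp-V_{0,\perp}\|_F>r_V$ therefore has probability at most $\frac97\cdot\frac1{18}=\frac1{14}$. With probability at least $6/7$, neither occurs.

In that case every pre-activation moves by at most $a_UX_{\max}\le\gamma/2$, so the pattern is preserved. Since ReLU is $1$-Lipschitz, $\|\Phi(U)-\Phi^\star\|_F\le\sqrt N X_{\max}a_U$. The box gives $\|V\|_F\le R\sqrt{md_{\rm out}}$. Using $Y=\Phi^\star V_0^\top$,

$$\|\Phi(U)V^\top-Y\|_F\le\|(\Phi(U)-\Phi^\star)V^\top\|_F+\|\Phi^\star(V_\perp-V_{0,\perp})^\top\|_F\le\frac{\sqrt\varepsilon}4+\frac{\sqrt\varepsilon}2 .$$

The sample is therefore good. □

## B AMPLIFICATION PROOF FOR ARBITRARY PRIOR MASS

The following statement and argument are due to Boyer et al. (1998) and Brassard et al. (2002).

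**Proposition 1 (General Query Bound).** *Let $p=p_\varepsilon^{\rm prior}>0$. If a constant-factor lower bound on $p$ is known, MaT succeeds with probability at least $2/3$ using $O(1/\sqrt p)$ oracle calls. If $p$ is unknown, it succeeds after $O(1/\sqrt p)$ calls in expectation. On success, the output is good and follows the prior conditioned on the good set.*

*Proof.* The case $p=1$ is immediate. Otherwise write $|\Psi\rangle=\sin\alpha\,|G\rangle+\cos\alpha\,|B\rangle$, where $|G\rangle$ and $|B\rangle$ are its normalized good and bad parts and $\sin\alpha=\sqrt p$. A round is a product of two reflections of their plane and rotates it by $2\alpha$. After $j$ rounds, the good part is $\sin((2j+1)\alpha)\,|G\rangle$. This gives the certificate and the output law for every $j$.

A *trial at level $M$* consists of one run with $j=0$ and one run with $j$ uniform in $\{0,\dots,M-1\}$. It uses at most $2M$ calls. Suppose $M\ge1/\sqrt p$. If $p\ge1/4$, the first run succeeds with probability at least $1/4$. If $p<1/4$, then $\sin2\alpha\ge\sqrt p\ge1/M$, and the second run succeeds with probability

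$$\frac1M\sum_{j=0}^{M-1}\sin^2((2j+1)\alpha)=\frac12-\frac{\sin4M\alpha}{4M\sin2\alpha}\ge\frac14 .$$

Four trials at such a level thus use at most $8M$ calls and all fail with probability at most $(3/4)^4<1/3$. This proves the first claim.

If $p$ is unknown, perform four trials at each of the levels $1,2,4,\dots$ until one succeeds. Let $M_0<2/\sqrt p$ be the first level that is at least $1/\sqrt p$. The expected number of calls is at most $8M_0+8M_0\sum_{t\ge0}(2/3)^t=32M_0=O(1/\sqrt p)$. □
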